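\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bS}{\mathbf{S}}
\DeclareMathOperator{\sgn}{sgn}
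\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{Perfect Recovery by Randomly Projected Convex Clustering:\\ A Linear Barrier and a Square-Root Remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many dimensions a Gaussian projection needs in order to preserve the clusters of the weighted convex clustering model. Suppose that the model splits $n$ points into $K$ clusters, and that it returns the same partition whenever each weight is changed by a factor of at most $\ee^{\epsilon}$. We prove that embedding dimension $m=O(\epsilon^{-2}(K+\log n))$ preserves this partition exactly, and that this order is optimal once $n$ exceeds a fixed power of $K/\epsilon$. The lower bound holds for nearest-neighbor Gaussian weights, even if the tuning parameter is chosen after the projection. Hence the logarithmic dimensions known under explicit separation conditions do not extend to general weights. We then show that one small random perturbation of the weights changes the answer. If $s$ edges join different clusters, then $m=O(\epsilon^{-2}\sqrt{s})$ suffices up to logarithmic factors, and the square root is optimal. The lower bounds come from convex clustering problems that carry out an adaptive attack on their own projection. The square-root bound comes from a mutual information estimate that holds for arbitrary data and weights.
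\end{abstract}

\section{Introduction}

Convex clustering replaces the combinatorial search of K-means by a strongly convex program \citep{pelckmans,hocking,lindsten}. For data $A=\{\ba_1,\dots,\ba_n\}\subseteq\R^d$, weights $w_{ij}=w_{ji}\ge0$ and a tuning parameter $\gamma>0$, the convex clustering model is
\begin{equation}\tag{CCM}\label{CCM}
\min_{\bx_1,\dots,\bx_n\in\R^d}\ \frac12\sum_{i=1}^n\|\bx_i-\ba_i\|^2+\gamma\sum_{i<j}w_{ij}\|\bx_i-\bx_j\|,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Points $i$ and $j$ share a cluster when $\bx_i=\bx_j$ at the optimum. A standard choice of weights \citep{chilange} is
\begin{equation}\label{knn}
w_{ij}=\begin{cases}\exp(-\phi\|\ba_i-\ba_j\|^2)&\text{if one of $\ba_i,\ba_j$ is among the $k$ nearest neighbors of the other},\\ 0&\text{otherwise.}\end{cases}
\end{equation}

To reduce the cost for large $d$, \citet{wang} proposed to draw a random matrix $\Pi\in\R^{m\times d}$ and to solve, with the same weights, the randomly projected model
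\begin{equation}\tag{RPCCM}\label{RP}
\min_{\hat\bx_1,\dots,\hat\bx_n\in\R^m}\ \frac12\sum_{i=1}^n\|\hat\bx_i-\Pi\ba_i\|^2+\gamma\sum_{i<j}w_{ij}\|\hat\bx_i-\hat\bx_j\|.
\end{equation}
Using the lemma of \citet{jl}, they showed that the sufficient condition for perfect recovery of \citet{sun} survives the projection when $m=O(\epsilon^{-2}\log n)$. Under stronger separation, $m=O(\epsilon^{-2}\log K)$ is enough, where $K$ is the number of clusters. The appeal of these results is that they preserve the cluster memberships. The corresponding results for K-means, K-medians and min-sum clustering preserve objective values \citep{cemmp,mmr,dallal}.

The condition of \citet{sun}, however, requires every cluster to be a clique of the weight graph. For the weights \eqref{knn} this is impossible as soon as a cluster has more than $2k+1$ points. \citet{wang} found that \eqref{RP} still works well with such weights, and they asked for more general guarantees. The underlying question is the following. \emph{If \eqref{CCM} recovers a partition with some margin, for whatever reason, how large must $m$ be for \eqref{RP} to recover the same partition?}

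We answer this question, and the answer is not logarithmic. A random projection preserves the norms of vectors that are fixed in advance. The vectors that certify optimality in \eqref{RP} depend on $\Pi$, and a convex clustering problem can use this dependence to assemble a vector that $\Pi$ distorts. Our contributions are as follows.
\begin{enumerate}
\item For partitions that are stable under multiplying each weight by a factor in $[\ee^{-\epsilon},\ee^{\epsilon}]$, the optimal dimension of a Gaussian projection is $\Theta(\epsilon^{-2}(K+\log n))$ when $n\ge(K/\epsilon)^{O(1)}$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}, Corollary~\ref{cor:opt}). In terms of $n$ alone, dimension $n^{\Omega(1)}$ is necessary. This remains true for the weights \eqref{knn} (Proposition~\ref{prop:knn}).
\item If each weight is first multiplied by an independent random factor close to $1$, then dimension $\epsilon^{-2}\sqrt s$ suffices, up to logarithms of $n$, $1/\epsilon$ and an aspect ratio. Here $s$ is the number of edges between different clusters (Theorem~\ref{thm:sqrt}). A version of this guarantee holds with no assumption on the data or the weights (Theorem~\ref{thm:general}).
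\item No distribution of small independent factors improves on $\sqrt s$, up to logarithms (Theorem~\ref{thm:sqrtlower}).
\end{enumerate}

Several of our ideas come from the study of adaptive queries. Linear sketches are vulnerable to such queries \citep{hw}, and our instances implement the known attack that adds up vectors according to their correlation with a probe \citep{dwork,cn}. Noisy answers allow quadratically many queries \citep{dwork,hassidim}, and this is optimal for norm sketches \citep{acs,cs}. These works assume an adversary who interacts with the sketch. Here the instance is fixed before $\Pi$ is drawn, and only one convex program is solved. All of its ``queries'' are determined simultaneously, so composition theorems do not apply. Instead we combine the leave-one-out inequality of \citet{fs} with the change of variables used for objective perturbation by \citet{cms}. The latter work controls a Jacobian through strong convexity and rank-one Hessians. Neither is available in the variables we need, and the main new step is a bound that does without them (Proposition~\ref{prop:info}).

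Section~\ref{sec:pre} fixes the setting and recalls the tools. Section~\ref{sec:plain} determines the embedding dimension of \eqref{RP}, and Section~\ref{sec:pert} treats perturbed weights. Section~\ref{sec:conc} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Settings}

An \emph{instance} consists of data $A$ with $n\ge2$, weights $w$, and a partition $\V=\{I_1,\dots,I_K\}$ of $[n]=\{1,\dots,n\}$. A model \emph{perfectly recovers} $\V$ if its solution has $\bx_i=\bx_j$ exactly when $i$ and $j$ lie in the same $I_\alpha$. The common value on $I_\alpha$ is then called the \emph{center} $\by_\alpha$. Table~\ref{tab} lists further notation. The letter $C$ denotes a large absolute constant that may change between occurrences, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Throughout, $0<\epsilon\le1$.

\begin{table}[ht]
\caption{Notation.}\label{tab}
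\centering\small
\begin{tabular}{c|l}
\hline
Notation&Definition\\\hline
$n_\alpha$, $\ba^{(\alpha)}$&size and centroid of the cluster $I_\alpha$\\
edge&a pair $\{i,j\}$ with $w_{ij}>0$\\
inner edge, cut edge&an edge within one cluster, an edge between two clusters\\
$s$, $W$&number and total weight of the cut edges\\
$D$&$\max_{\alpha,\beta}\|\ba^{(\alpha)}-\ba^{(\beta)}\|$\\
$\sgn(\bx)$&$\bx/\|\bx\|$, with $\sgn(0)=0$\\
$x\approx_\epsilon y$&$\ee^{-\epsilon}y\le x\le\ee^{\epsilon}y$ (entrywise for weights)\\\hline
\end{tabular}
\end{table}

Our notion of margin is the perturbation stability of \citet{bl}. We absorb the tuning parameter of the original model into the weights.

\begin{definition}
An instance is \emph{$\epsilon$-stable} if \eqref{CCM} with $\gamma=1$ perfectly recovers $\V$ for all weights $w'\approx_\epsilon w$. Its \emph{gap} is the least distance between two centers, over all such $w'$.
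\end{definition}

The solution is continuous in the weights, so the gap is positive.

\begin{remark}
A margin in $\gamma$ alone gives no guarantee for any $m$. Take two copies $h,h'$ of the origin, joined with weight $\omega$. Add unit vectors $\bv_1,\bv_2,\bv_3$ with sum zero, each joined to $h$ with weight $1$. For every $\gamma\in(0,1)$ the clusters are $\{h,h'\}$ and three singletons. Suppose that \eqref{RP} recovers this partition for some $\gamma>0$, and let $\bx$ be the center of $\{h,h'\}$. The conditions \eqref{kkt} below give $\|\bx\|\le\gamma\omega$, $\gamma<\|\Pi\bv_j-\bx\|$ and $2\bx=\gamma\sum_j\sgn(\Pi\bv_j-\bx)$. For Gaussian $\Pi$ we have $\sum_j\sgn(\Pi\bv_j)\ne0$ almost surely. So the probability that some $\gamma$ works tends to zero as $\omega\to0$.
\end{remark}

\subsection{Optimality Conditions for the Convex Clustering Model}

The points $\bx_i$ solve \eqref{CCM} if and only if there are \emph{flows} $\bz_{ij}=-\bz_{ji}$ such that
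\begin{equation}\label{kkt}
\bx_i-\ba_i+\sum_j\bz_{ij}=0,\qquad \|\bz_{ij}\|\le\gamma w_{ij},\qquad \bz_{ij}=\gamma w_{ij}\sgn(\bx_i-\bx_j)\ \text{ if }\bx_i\ne\bx_j.
\end{equation}
The same holds for \eqref{RP} with the data $\Pi\ba_i$. The solution lies in the convex hull of the data, because projecting onto the hull increases no term of the objective.

Orient each cut edge $e$, say from $I_\alpha$ to $I_\beta$. Let $\bb_e\in\R^K$ have entry $1$ at $\alpha$, entry $-1$ at $\beta$, and zeros elsewhere. Put $N=\diag(n_\alpha)$ and $\bar A=(\ba^{(1)},\dots,\ba^{(K)})$. For a vector of \emph{conductances} $c\in(0,\infty)^s$, define
\begin{equation}\label{Yc}
L(c)=N+\sum_ec_e\bb_e\bb_e^\top,\qquad Y(c)=\bar AN L(c)^{-1},\qquad \bz_e(c)=c_eY(c)\bb_e.
\end{equation}
The matrix $Y(c)$ minimizes $\sum_\alpha n_\alpha\|\by_\alpha-\ba^{(\alpha)}\|^2+\sum_ec_e\|Y\bb_e\|^2$, so its columns $\by_\alpha(c)$ lie in the convex hull of the centroids. If \eqref{CCM} with $\gamma=1$ and weights $w'$ recovers $\V$ with matrix of centers $Y$, then summing \eqref{kkt} over each cluster gives
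\begin{equation}\label{contract}
Y=Y(c)\quad\text{for}\quad c_e=w'_e/\|Y\bb_e\|.
\end{equation}

We also use a consequence of adding two strong convexity inequalities.

\begin{lemma}\label{lem:sc}
If the difference of two $1$-strongly convex functions takes values in an interval of length $\eta$, then their minimizers are at distance at most $\sqrt\eta$.
\end{lemma}

\subsection{Random Projections and Mutual Information}

A \emph{Gaussian projection} is a matrix $\Pi\in\R^{m\times d}$ with independent $\mathcal N(0,1/m)$ entries. The next lemma follows from Theorem 4.6.1 of \citet{vershynin}.

\begin{lemma}\label{lem:jl}
Let $\mathcal S$ be a fixed subspace. With probability at least $1-2\exp(C\dim\mathcal S-\epsilon^2m/C)$, a Gaussian projection satisfies $\|\Pi\bx\|\approx_\epsilon\|\bx\|$ for all $\bx\in\mathcal S$.
\end{lemma}

We write $\KL$ for the Kullback--Leibler divergence and $\mathcal I$ for mutual information. Part (ii) below is the argument of \citet{fs}.

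\begin{lemma}\label{lem:kl}
(i) For probability measures $P_0,P_1$ and an event $E$,
\[P_1(E)\log(1/P_0(E))\le\KL(P_1\|P_0)+\log2.\]
(ii) Let $(p_\Pi)$ be a measurable family of distributions indexed by matrices. Let $\Pi$ have independent rows, and let $c$ have conditional law $p_\Pi$. Then $\mathcal I(\Pi;c)\le\sum_{k=1}^m\E\KL(p_\Pi\|p_{\Pi^{(k)}})$, where $\Pi^{(k)}$ is $\Pi$ with row $k$ set to zero.
\end{lemma}

\begin{proof}
Part (i) follows from the data processing inequality for the indicator of $E$. For (ii), let $\pi_k$ be the rows. The chain rule and independence give
\[\mathcal I(\Pi;c)=\sum_k\mathcal I(\pi_k;c\mid\pi_1,\dots,\pi_{k-1})\le\sum_k\mathcal I(\pi_k;c\mid\Pi^{(k)}).\]
The $k$th term is the average divergence from $p_\Pi$ to its conditional mean given $\Pi^{(k)}$. Replacing that mean by $p_{\Pi^{(k)}}$ can only increase the average.
\end{proof}

\section{The Embedding Dimension of the Randomly Projected Model}\label{sec:plain}

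We first prove a recovery guarantee for all stable instances, and then show that its dimension cannot be reduced.

\subsection{Cluster Recovery Guarantees for General Weights}

\begin{theorem}\label{thm:upper}
Consider an $\epsilon$-stable instance, $\delta\in(0,1)$, and a Gaussian projection with $m\ge C\epsilon^{-2}(K+\log(n/\delta))$. With probability at least $1-\delta$, the model \eqref{RP} with $\gamma=1$ perfectly recovers $\V$.
\end{theorem}

\begin{proof}
Let $\mathcal S$ be the span of the centroids. With probability at least $1-\delta/2$, we have $\|\Pi\bx\|\approx_{\epsilon/4}\|\bx\|$ on $\mathcal S$. Condition on a restriction $\Pi|_{\mathcal S}$ with this property.

For $\theta=(\theta_{\alpha\beta})_{\alpha<\beta}$ with entries in $[\ee^{-\epsilon},\ee^{\epsilon}]$, multiply the weights between $I_\alpha$ and $I_\beta$ by $\theta_{\alpha\beta}$, and multiply all inner weights by $\ee^{-\epsilon}$. By stability, \eqref{CCM} has distinct centers $\by_\alpha^\theta$. They are continuous in $\theta$, and they lie in $\mathcal S$ by \eqref{contract}. Brouwer's fixed point theorem therefore gives a $\theta$ with
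\[\theta_{\alpha\beta}=\frac{\|\by_\alpha^\theta-\by_\beta^\theta\|}{\|\Pi(\by_\alpha^\theta-\by_\beta^\theta)\|}\qquad\text{for all }\alpha<\beta.\]
Fix this $\theta$, its solution $\bx_i$ and flows $\bz_{ij}$. These choices depend only on $\Pi|_{\mathcal S}$. On cut edges, the fixed point equation says that $\Pi\bz_{ij}=w_{ij}\sgn(\Pi\bx_i-\Pi\bx_j)$.

Let $\bz=\bz_{ij}$ be an inner flow, so that $\|\bz\|\le\ee^{-\epsilon}w_{ij}$. The restriction $\Pi|_{\mathcal S^\perp}$ is independent of $\Pi|_{\mathcal S}$. Hence, conditionally, $\E\|\Pi\bz\|^2\le\ee^{\epsilon/2}\|\bz\|^2$, and $\|\Pi\bz\|$ is a $(\|\bz\|/\sqrt m)$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration,
\[\|\Pi\bz\|\le(\ee^{\epsilon/4}+\epsilon/2)\|\bz\|\le w_{ij}\]
except with probability $\exp(-\epsilon^2m/8)\le\delta/n^2$. If this holds on all inner edges, then $\Pi\bx_i$ and $\Pi\bz_{ij}$ satisfy \eqref{kkt} for \eqref{RP}. The projected centers are distinct, so $\V$ is recovered.
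\end{proof}

\subsection{Instances That Attack Their Own Projection}\label{sec:hard}

We build an instance from orthonormal vectors $\bu,\be_1,\bff_1,\dots,\be_q,\bff_q$. For each $i$, a \emph{gate} tests whether $\Pi\be_i$ and $\Pi\bu$ are positively correlated. If they are, it moves in the direction $\Pi\be_i$. Otherwise it stays in the direction $\Pi\bff_i$. A \emph{sensor} adds up these $q$ directions. In the original space they are nearly orthogonal, whatever the gates decide. After projection they lean towards $\Pi\bu$, and their sum splits a cluster. For use in Section~\ref{sec:pert}, we allow a chain of $T$ gates for each $i$.

Set $\epsilon_0=10^{-3}$. The parameters are positive integers $q$, $T$ and $1/\lambda$ with $q\le1/\lambda$, and numbers $\sigma\in(0,1]$, $\tau_1\in[1,1.6]$ and $\kappa\in(0,2\sqrt q]$. We assume that $\lambda$ is below a small absolute constant, and that $T=1$ or $\sigma=1$. Put
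\[r_t=\lambda^{3t},\qquad\tau_t=1.6\ \ (t\ge2),\qquad\mu=\min\{2\sigma,3/4\}.\]
The points and edges are as follows.
\begin{itemize}
\item \emph{Sources.} These are the points $\bu,\be_1,\dots,\be_q$.
\item \emph{Gates.} For $i\in[q]$ and $t\in[T]$, the gate $g_{it}$ is located at $\lambda r_t\bff_i$. It is joined to $\be_i$ with weight $r_t$, and to its predecessor $g_{i,t-1}$ with weight $\sigma r_t$. Here $g_{i0}$ means the source $\bu$.
\item \emph{Anchors.} The gate $g_{it}$ is joined with weight $\tau_tr_t/2$ to each of two anchors, located at $\lambda r_t\bff_i$ and $(\lambda+\lambda^4)r_t\bff_i$. Each anchor is the hub of a star of $\lambda^{-5}$ coincident points, whose edges have weight $1$.
\item \emph{Sensor.} Two points $h,h'$ at the origin are joined with weight $\kappa r_{T+1}/2$. The point $h$ is joined to each $g_{iT}$ with weight $r_{T+1}$, and to $\bu$ with weight $\sqrt q\,r_{T+1}$.
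\item \emph{Two isolated pairs.} The pairs $\{2\bu,3\bu\}$ and $\{4\bu,8\bu\}$ are each joined with weight $1$.
\end{itemize}
The partition $\V$ consists of the stars, $\{h,h'\}$, $\{2\bu,3\bu\}$, and singletons. Thus $K,s=O(qT)$ and $n=O(qT\lambda^{-5})$.

In the next three lemmas, each weight is multiplied by an arbitrary fixed factor in $[\ee^{-\epsilon_0},\ee^{\epsilon_0}]$. After this change, let $\xi_{it}r_t$ and $\sigma_{it}r_t$ be the weights from $g_{it}$ to $\be_i$ and to its predecessor, and let $\tau_{it}r_t$ be the sum of its two anchor weights. Let $\xi_ir_{T+1}$, $\xi_0\sqrt q\,r_{T+1}$ and $\kappa'r_{T+1}/2$ be the weights from $h$ to $g_{iT}$, $\bu$ and $h'$. We write $\hat\bu=\sgn(\Pi\bu)$, and define $\hat\be_i$ and $\hat\bff_i$ in the same way.

\begin{lemma}\label{lem:gate}
Let $\gamma\in[1/3,3]$, and let the linear map $\Pi$ satisfy $\|\Pi\bx\|\approx_{\epsilon_0}\|\bx\|$ on each $\operatorname{span}\{\bu,\be_i,\bff_i\}$. Let $\bx_{it}$ be the solution of \eqref{RP} at $g_{it}$, and put
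\[\bv_{i0}=\hat\bu,\qquad\bv_{it}=\sgn(\bx_{it}),\qquad\bF_{it}=\xi_{it}\hat\be_i+\sigma_{it}\bv_{i,t-1}\qquad(t\in[T]).\]
\begin{enumerate}
\item[(i)] The solution is constant on each star of $g_{it}$, and it is within $O(\lambda^5r_t)$ of the star's projected data point.
\item[(ii)] We have $\lambda r_t/3\le\|\bx_{it}\|\le Cr_t$ and
\begin{equation}\label{gate}
\bv_{it}=\sgn\Big(\lambda\Pi\bff_i+\gamma\big(\|\bF_{it}\|-\tau_{it}\big)_+\sgn(\bF_{it})\Big)+O(\lambda).
\end{equation}
\item[(iii)] There is a vector $\bS'=\xi_0\sqrt q\,\hat\bu+\sum_i\xi_i\bv_{iT}+O(q\lambda)$ such that $\bx_h=\bx_{h'}$ if and only if $\|\bS'\|\le\kappa'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{kkt}, the solution at a leaf lies on the segment from the star's data point to the solution at the hub. It either equals the latter or has moved by at least $0.3$. So all displacements in the star point in one direction. Their sum has the norm of the flow on the edge to the gate, which is $O(r_t)$. Hence no leaf has moved by $0.3$, and all $\lambda^{-5}$ displacements are equal.

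(ii) Each point moves by at most $\gamma$ times its weighted degree. Therefore $\|\bx_{it}\|=O(r_t)$ and $\|\bx_h\|=O(qr_{T+1})=O(\lambda^2r_T)$, and each source moves by $O(q\lambda^3)=O(\lambda^2)$.

We use induction on $t$. By these bounds, and by the lower bound on $\|\bx_{i,t-1}\|$ if $t\ge2$, the unit vectors from $\bx_{it}$ towards the solutions at $\be_i$ and $g_{i,t-1}$ are $\hat\be_i+O(\lambda^2)$ and $\bv_{i,t-1}+O(\lambda^2)$. The flow to the next gate, or to $h$, has norm $O(\lambda^3r_t)$. So \eqref{kkt} says that $\bx_{it}/r_t$ minimizes
\[\bp\mapsto\tfrac12\|\bp-\lambda\Pi\bff_i-\gamma\bF\|^2+\gamma\tau'\|\bp-\bp'\|+\gamma\tau''\|\bp-\bp''\|\]
for some $\bF=\bF_{it}+O(\lambda^2)$. Here $\tau'+\tau''=\tau_{it}$, and $\bp',\bp''=\lambda\Pi\bff_i+O(\lambda^4)$ are the rescaled solutions at the anchors. By Lemma~\ref{lem:sc}, replacing $\bp'$ and $\bp''$ by $\lambda\Pi\bff_i$ moves the minimizer by $O(\lambda^2)$. The new minimizer is given by soft thresholding, which is $1$-Lipschitz. Thus
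\begin{equation}\label{soft}
\bx_{it}/r_t=\lambda\Pi\bff_i+\gamma\big(\|\bF_{it}\|-\tau_{it}\big)_+\sgn(\bF_{it})+O(\lambda^2).
\end{equation}
If the middle term is nonzero, then $\|\bF_{it}\|\ge0.99$, and
\[\langle\sgn(\bF_{it}),\hat\be_i\rangle=\frac{\|\bF_{it}\|^2+\xi_{it}^2-\sigma_{it}^2}{2\xi_{it}\|\bF_{it}\|}\ge0.49.\]
Since $|\langle\hat\be_i,\hat\bff_i\rangle|\le0.003$, the lines spanned by $\bF_{it}$ and $\hat\bff_i$ then form an angle of at least $28^\circ$. In either case, the sum of the first two terms on the right of \eqref{soft} has norm at least $0.4\lambda$. This gives the lower bound on $\|\bx_{it}\|$, and normalizing gives \eqref{gate}.

(iii) The unit vectors from $\bx_h$ towards $\bx_{iT}$ and towards the solution at $\bu$ are $\bv_{iT}+O(\lambda)$ and $\hat\bu+O(\lambda)$. Let $-\gamma r_{T+1}\bS'$ be the total flow from $h$ on these edges. Subtracting the equations \eqref{kkt} at $h$ and $h'$ gives $\bx_h-\bx_{h'}+2\bz_{hh'}=\gamma r_{T+1}\bS'$. The conditions on $\bz_{hh'}$ now prove the claim.
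\end{proof}

\begin{lemma}\label{lem:stable}
Let $\epsilon\le\epsilon_0$. If $\ee^{\epsilon}\sqrt{2q}+Cq(\mu^T+\lambda)\le\ee^{-\epsilon}\kappa$, then the instance is $\epsilon$-stable, with gap at least $\lambda^5r_T$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:gate} with $\Pi=I$, $\gamma=1$ and factors in $[\ee^{-\epsilon},\ee^{\epsilon}]$. The data have nonnegative coordinates in the given basis, and hence so does the solution. Let $P$ be an orthogonal projector that annihilates $\be_i$ and $\bff_i$. By nonnegativity, the norm of the vector inside $\sgn$ in \eqref{gate} is at least that of its second term. Also $\|\bF_{it}\|^2\ge\xi_{it}^2+\sigma_{it}^2$. Therefore
\[\|P\bv_{it}\|\le\frac{\|P\bF_{it}\|}{\|\bF_{it}\|}+O(\lambda)\le\mu\|P\bv_{i,t-1}\|+O(\lambda),\]
and iterating gives
\begin{equation}\label{leak}
\|P\bv_{it}\|\le\mu^t\|P\bu\|+O(\lambda).
\end{equation}
In particular, $\bv_{iT}$ is within $\mu^T+O(\lambda)$ of the plane $\operatorname{span}\{\be_i,\bff_i\}$. These planes are orthogonal to each other and to $\bu$. Hence $\|\bS'\|\le\ee^{\epsilon}\sqrt{2q}+Cq(\mu^T+\lambda)\le\kappa'$, and $\bx_h=\bx_{h'}$. The solution is also constant on the stars and on $\{2\bu,3\bu\}$.

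It remains to separate the clusters. The centers of the sources and of the isolated pairs are within $0.01$ of $\bu$, $\be_i$, $2.5\bu$, $5\bu$ and $7\bu$. The gates and anchors of level $t$ have norms in $[\lambda r_t/3,Cr_t]$, and the sensor has norm $O(\lambda^2r_T)$. So we need only compare points of one level. By \eqref{leak} and Lemma~\ref{lem:gate}(i), the direction of such a point has a component of norm at least $0.6$ in its own plane, and of norm $O(\lambda)$ in each other plane. This separates different values of $i$ by $\Omega(\lambda r_t)$. The two anchors of a gate are $\Omega(\lambda^4r_t)$ apart.

Finally, suppose that $\bx_{it}$ is within $\lambda^5r_t$ of the solution at one of its anchors. Then its edge to the other anchor has direction $\pm\bff_i+O(\lambda)$. Consider the $\be_i$-coordinate of \eqref{kkt} at $g_{it}$. The edge to $\be_i$ contributes at most $-0.99r_t$, and the edge to the nearby anchor contributes at most $0.81r_t$. All other terms contribute at most $O(\lambda r_t)$, because $\langle\bv_{i,t-1},\be_i\rangle\ge0$. The sum is negative, which is a contradiction.
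\end{proof}

\begin{lemma}\label{lem:attack}
Let $\Pi$ be a Gaussian projection with $m\ge3$. Define
\[\bv_i=\begin{cases}\hat\be_i&\text{if }\|\xi_{i1}\hat\be_i+\sigma_{i1}\hat\bu\|>\tau_{i1},\\ \hat\bff_i&\text{otherwise,}\end{cases}\qquad\bS=\xi_0\sqrt q\,\hat\bu+\sum_{i=1}^q\xi_i\bv_i.\]
Outside an event of probability $O(q\ee^{-m/C}+q\sqrt{m\lambda}/\sigma)$, the following holds. If \eqref{RP} perfectly recovers $\V$ for some $\gamma>0$, then $\|\bS\|\le\kappa'+Cq(\mu^T+\sqrt\lambda)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:jl}, we may assume that $\Pi$ satisfies the hypothesis of Lemma~\ref{lem:gate}. The variable $\chi_i=\langle\hat\be_i,\hat\bu\rangle$ has density $O(\sqrt m)$, and
\begin{equation}\label{chi}
\|\bF_{i1}\|^2=\xi_{i1}^2+\sigma_{i1}^2+2\xi_{i1}\sigma_{i1}\chi_i.
\end{equation}
So we may also assume that $|\|\bF_{i1}\|-\tau_{i1}|\ge\sqrt\lambda$ for all $i$. An isolated pair merges exactly when $\gamma$ times its weight is at least half its length. Hence the two isolated pairs force $\gamma\in[1/3,3]$. By Lemma~\ref{lem:gate}(iii), it now suffices to show that $\bv_{iT}=\bv_i+O(\mu^T+\sqrt\lambda)$.

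If $\|\bF_{i1}\|<\tau_{i1}$, then \eqref{gate} gives $\bv_{i1}=\hat\bff_i+O(\lambda)$. Inductively, each later gate has $\|\bF_{it}\|<1.5<\tau_{it}$, and so $\bv_{it}=\hat\bff_i+O(\lambda)$.

Otherwise $\bv_{i1}=\sgn(\bF_{i1})+O(\sqrt\lambda)$. For $T=1$, this is $\hat\be_i+O(\mu+\sqrt\lambda)$. For $\sigma=1$, the angle between $\bv_{i1}$ and $\hat\be_i$ is at most $47^\circ$. Whenever $\bv_{i,t-1}$ makes an angle $\vartheta\le47^\circ$ with $\hat\be_i$, we have $\|\bF_{it}\|\ge1.8$, so $\bv_{it}=\sgn(\bF_{it})+O(\lambda)$. This vector makes an angle of at most $\frac34\vartheta+O(\lambda)$ with $\hat\be_i$. Iterating completes the proof.
\end{proof}

\subsection{Lower Bounds on the Embedding Dimension}

\begin{theorem}\label{thm:lower}
There is an absolute constant $m_0$ with the following property. Let $\epsilon\le\epsilon_0$. In each case below there is an $\epsilon$-stable instance on which, with probability at least $0.9$, the model \eqref{RP} with an $m$-dimensional Gaussian projection recovers $\V$ for no $\gamma>0$.
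\begin{enumerate}
\item If $m\ge\max\{m_0,\epsilon^{-2}\}$, the instance can have $K\le C\epsilon^2m$ and $n\le m^C$.
\item For any $m\ge1$, the instance can have $K=3$ and $\log n\le C(1+\epsilon^2m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, let $C_1$ be a large constant and take
\[T=1,\quad q=\lceil C_1\epsilon^2m\rceil,\quad\lambda=m^{-8},\quad\sigma=m^{-2},\quad\tau_1=\sqrt{1+\sigma^2},\quad\kappa=\ee^{3\epsilon}\sqrt{2q}.\]
The error terms in Lemmas~\ref{lem:stable} and~\ref{lem:attack} are $O(1/m)$, whereas $\epsilon\sqrt q\ge m^{-1/2}$. The exceptional probability in Lemma~\ref{lem:attack} is $O(m^{-1/2})$. So for $m\ge m_0$ the instance is $\epsilon$-stable. It suffices to show that, with all factors equal to $1$, we have $\|\bS\|\ge\ee^{4\epsilon}\sqrt{2q}$ with probability at least $0.95$.

By \eqref{chi}, we have $\bv_i=\hat\be_i$ if $\chi_i>0$, and $\bv_i=\hat\bff_i$ otherwise. Condition on $\hat\bu$. The $\bv_i$ are independent unit vectors with mean $\bar\chi\hat\bu$, where $\bar\chi=\E(\chi_i)_+=\Theta(m^{-1/2})$. Each $\bv_i$ equals one of two uniformly distributed unit vectors, so its covariance is at most $2I/m$.

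Put $\mathbf R=\sum_i(\bv_i-\bar\chi\hat\bu)$. Then $\langle\mathbf R,\hat\bu\rangle$ has variance at most $2q/m$. In the expansion of $\|\mathbf R\|^2$, the diagonal terms add up to at least $q(1-\bar\chi)^2$. The sum of the other terms has mean zero and variance at most $4q^2/m$. Since $m^{-1/2}\le\epsilon$, Chebyshev's inequality gives
\[|\langle\mathbf R,\hat\bu\rangle|\le C\epsilon\sqrt q,\qquad\|\mathbf R\|^2\ge(1-C\epsilon)q\]
with probability at least $0.95$, where $C$ does not depend on $C_1$. Now $\bS=X\sqrt q\,\hat\bu+\mathbf R$ with $X=1+\bar\chi\sqrt q\ge1+\epsilon\sqrt{C_1}/C$. For large $C_1$, this yields
\[\|\bS\|^2/q\ge X(X-2C\epsilon)+1-C\epsilon\ge2\ee^{8\epsilon}.\]

For the second part, join the origin to each of $\pm\be_1,\dots,\pm\be_q$ with weight $\ee^{\epsilon}$. Add an isolated pair $\{\bu,3\bu\}$ with weight $\ee^{-2\epsilon}$. By \eqref{kkt}, the partition into the star and two singletons is $\epsilon$-stable. Recovery after projection requires $\gamma\ee^{\epsilon}\ge\max_i\|\Pi\be_i\|$ and $\gamma\ee^{-2\epsilon}<\|\Pi\bu\|$. With probability at least $0.95$, we have $\|\Pi\bu\|^2\le1+7/\sqrt m$. In that case recovery fails if some $i$ satisfies
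\[\|\Pi\be_i\|^2\ge1+x:=\ee^{6\epsilon}(1+7/\sqrt m).\]
Under the law $\mathcal N(0,(1+x)I/m)$ this event has probability $\Omega(1)$. The divergence of that law from $\mathcal N(0,I/m)$ is at most $mx^2/4$. By Lemma~\ref{lem:kl}(i), the true probability is at least $p=\exp(-C(1+\epsilon^2m))$ for each $i$. The events are independent, so $q=\lceil3/p\rceil$ suffices.
\end{proof}

Let $m^*(n,K,\epsilon)$ be the least $m$ with the following property: on every $\epsilon$-stable instance with at most $n$ points and at most $K$ clusters, with probability at least $1/2$, the Gaussian model \eqref{RP} recovers $\V$ for some $\gamma$.

\begin{corollary}\label{cor:opt}
If $\epsilon\le\epsilon_0$, $K\ge C$ and $n\ge(K/\epsilon)^C$, then $m^*(n,K,\epsilon)=\Theta\big(\epsilon^{-2}(K+\log n)\big)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. The second part of Theorem~\ref{thm:lower} excludes all $m$ below a small multiple of $\epsilon^{-2}\log n$. As $n$ is large, these include all $m\le\max\{m_0,\epsilon^{-2}\}$. The first part excludes the remaining $m$ below a small multiple of $\epsilon^{-2}K$.
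\end{proof}

The instances above use specially designed weights. The next result transfers them to the weights used in practice.

\begin{proposition}\label{prop:knn}
Let $k\ge2$, and let $(A,w,\V)$ be $\epsilon$-stable. There is an $\epsilon$-stable instance with $O(kn^2)$ distinct points in a space containing $\R^d$, with the same $K$ and $s$, whose weights are a constant multiple of \eqref{knn} with $\phi=1$. For every linear map $\Pi$ and every $\gamma$, recovery of the new instance by \eqref{RP} implies recovery of the old one.
\end{proposition}

\begin{proof}
Replace each point $i$ by a block of $l=10^4kn$ points. For each edge $\{i,j\}$, reserve one \emph{port} in each of the two blocks, and call these ports partners. Arrange the other points of each block in a cycle, and assign $k-1$ cycle points to each port of the block, without repetition. For a large number $R$, define a symmetric matrix $E$ whose nonzero entries are
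\begin{itemize}
\item $3R$ for consecutive points of a cycle;
\item $2R$ for points at cyclic distance $2,\dots,k$, and for a port and each of its assigned points;
\item a value in $[R/2,3R/2]$, chosen below, for partners.
\end{itemize}
The row sums of $E$ are at most $6kR$. Let $P$ be the projector that subtracts the mean on each block. Then $\Gamma=P(6kRI+E)P$ is the Gram matrix of vectors $\boldsymbol\ell_p$ that sum to zero on each block. Its entries differ from those of $6kRI+E$ by at most $36kR/l$. Place the point $p$ of block $i$ at $(\ba_i,\boldsymbol\ell_p)$. For large $R$, the squared distance between points $p\ne p'$ is within $R/50$ of $12kR-2E_{pp'}$.

So the $k$ nearest neighbors of a port are its assigned points and its partner. Those of a cycle point all have $E_{pp'}\ge2R$, and they include its two neighbors on the cycle. Hence the graph in \eqref{knn} is connected on each block, and its edges between blocks are exactly the partner pairs.

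For partners, $\Gamma_{pp'}=(1-1/l)^2E_{pp'}$, and the diagonal of $\Gamma$ does not depend on the partner entries. We can therefore choose each partner entry so that the squared distance is exactly $(12k-2)R-\log w_{ij}$. Multiply \eqref{knn} by $l\ee^{(12k-2)R}$. Partner edges then have weight $lw_{ij}$, and edges within blocks have weight at least $\ee^R$.

The new partition replaces each point of $\V$ by its block. Perturb the new weights by factors in $[\ee^{-\epsilon},\ee^{\epsilon}]$. Let $\bx_i,\bz_{ij}$ satisfy \eqref{kkt} for the old instance, perturbed by the factors of the partner edges. Assign $(\bx_i,0)$ to all of block $i$, and assign the flow $(l\bz_{ij},0)$ to each partner edge. The residuals in \eqref{kkt} sum to zero on each block, and they grow at most like $\sqrt R$. For large $R$ they can be routed along a spanning tree of the block. This proves stability.

Finally, if a projected solution is constant on the blocks, then summing \eqref{kkt} over each block and dividing by $l$ gives \eqref{kkt} for the projected old instance.
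\end{proof}

\begin{remark}
We add two comments on these results.
\begin{enumerate}
\item In the first part of Theorem~\ref{thm:lower} we have $\log n=O(\log m)$. So, with high probability, $\Pi$ preserves all pairwise distances within a factor $1+O(\sqrt{(\log m)/m})$. For $\epsilon=\epsilon_0$ this distortion is far below the margin, and recovery still fails.
\item There is no conflict with \citet{wang}. Their hypotheses involve only distances between points and between centroids, which are fixed before $\Pi$ is drawn. Theorem~\ref{thm:lower} shows that these hypotheses cannot be weakened to stable recovery by \eqref{CCM}.
\end{enumerate}
\end{remark}

\section{A Randomly Projected Model with Perturbed Weights}\label{sec:pert}

The attack in Theorem~\ref{thm:lower} relies on precisely tuned thresholds, which suggests perturbing the weights. Let $\nu=C_0\epsilon^{-2}\log n$. For each edge $e$, independently of the other edges and of $\Pi$, draw $\zeta_e$ from the Gamma density proportional to $\zeta^{\nu-1}\ee^{-\nu\zeta}$. It has mean $1$ and variance $1/\nu$. The \emph{perturbed model} is \eqref{RP} with a Gaussian projection, $\gamma=1$, and the weights
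\[\tilde w_e=w_e\sqrt{\zeta_e}.\]
The perturbation is drawn once, and any solver for \eqref{RP} can be used. By a Chernoff bound, we can fix the absolute constant $C_0$ so that $\nu\ge2$ and
\begin{equation}\label{close}
\PP[\tilde w\approx_{\epsilon/4}w]\ge1-1/(20n).
\end{equation}

\subsection{The Conductances as a Function of the Weights}

By \eqref{Yc}, the conductances determine the centers and the cut flows. We will show that they carry little information about $\Pi$. In this subsection and the next, $\V$ is an arbitrary partition with $s\ge1$, and no stability is assumed. The indices $e,f,g$ range over the cut edges. Fix a number $\rho>0$ and put
\[\Delta=2+(D+W)/\rho.\]
For any matrix $\Pi$ with $d$ columns and any $c\in(0,\infty)^s$, define
\[\Psi^\Pi_e(c)=\|\Pi\bz_e(c)\|^2+\Phi_e(c_e),\qquad\Phi_e(x)=(\rho x-2w_e)_+^2.\]
Without $\Phi_e$, the equation $\Psi^\Pi_e(c)=\tilde w_e^2$ is the optimality condition on the cut edge $e$. The term $\Phi_e$ is used only in the analysis. It keeps $c_e$ finite when two centers would merge.

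\begin{lemma}\label{lem:diffeo}
The map $\Psi^\Pi$ is a $C^1$ diffeomorphism from $\{c:\Psi^\Pi_e(c)>0\text{ for all }e\}$ onto $(0,\infty)^s$. At a point with $t=\Psi^\Pi(c)$, its derivative is
\begin{equation}\label{jac}
\frac{\partial\Psi_e^\Pi}{\partial c_f}=2\sqrt{c_et_e}\;J_{ef}\sqrt{t_f/c_f^3},\qquad J=Q\circ G+\diag\Big(\frac{c_e\Phi_e'(c_e)}{2t_e}\Big).
\end{equation}
Here $\circ$ is the entrywise product, $G$ is the Gram matrix of the vectors $\bu_e=\Pi\bz_e(c)/\sqrt{t_e}$, and $Q$ is a symmetric matrix that does not depend on $\Pi$. Moreover,
\begin{equation}\label{Q}
\Big(1+2\sum_ec_e\Big)^{-1}I\preceq Q\preceq I,\qquad\frac{c_e\Phi_e'(c_e)}{2t_e}\ge1-\|\bu_e\|^2\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t\in(0,\infty)^s$. For $r\ge0$, let $\mathsf c_e(r)$ be the unique $x>0$ with $x^2r^2+\Phi_e(x)=t_e$. This function is continuous and nonincreasing, so $r\mathsf c_e(r)=\sqrt{t_e-\Phi_e(\mathsf c_e(r))}$ is nondecreasing. Hence $H_e(r)=\int_0^rx\,\mathsf c_e(x)\,dx$ is convex and increasing, and
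\begin{equation}\label{reg}
\hat Y\mapsto\frac12\sum_\alpha n_\alpha\|\hat\by_\alpha-\Pi\ba^{(\alpha)}\|^2+\sum_eH_e(\|\hat Y\bb_e\|)
\end{equation}
is differentiable and strongly convex. Its gradient vanishes exactly when $\hat Y=\Pi Y(c)$ for $c_e=\mathsf c_e(\|\hat Y\bb_e\|)$. So its stationary points correspond bijectively to the solutions of $\Psi^\Pi(c)=t$, and there is exactly one solution.

Differentiating \eqref{Yc} gives
\[c_f\frac{\partial\bz_e}{\partial c_f}=\sqrt{c_e/c_f}\,Q_{ef}\,\bz_f,\qquad Q=I-B^\top L(c)^{-1}B,\]
where $B$ has columns $\sqrt{c_e}\,\bb_e$. This yields \eqref{jac}. The Woodbury identity gives $Q=(I+B^\top N^{-1}B)^{-1}$, and $\tr(B^\top N^{-1}B)\le2\sum_ec_e$. Together with $x\Phi_e'(x)\ge2\Phi_e(x)$, this proves \eqref{Q}. By the Schur product theorem, $Q\circ G\succeq\lambda_{\min}(Q)\diag(\|\bu_e\|^2)$. Hence $J\succeq\lambda_{\min}(Q)I\succ0$, and the inverse function theorem applies.
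\end{proof}

From now on $t_e=\tilde w_e^2$, and $c^*$ denotes the solution of $\Psi^\Pi(c^*)=t$.

\subsection{An Information Bound for the Conductances}

\begin{proposition}\label{prop:info}
For all data and weights, and for a Gaussian projection with $m\ge4$,
\[\mathcal I(\Pi;c^*)\le\frac{Cs}{m}\Big(\nu+\sqrt\nu\,\log^2(mn\Delta)\Big).\]
\end{proposition}

\begin{proof}
Let $\varphi_e(x)\propto x^{\nu-1}\exp(-\nu x/w_e^2)$ be the density of $t_e$. By Lemma~\ref{lem:diffeo}, the conditional density of $c^*$ given $\Pi$ is
\[p_\Pi(c)=\big|\det\nabla\Psi^\Pi(c)\big|\prod_e\varphi_e\big(\Psi_e^\Pi(c)\big).\]
It depends on $\Pi$ only through $\Pi^\top\Pi$. Let $\theta$ be an independent uniform unit vector in $\R^m$, and put $\Pi'=(I-\theta\theta^\top)\Pi$. By Lemma~\ref{lem:kl}(ii) and rotational invariance,
\begin{equation}\label{loo}
\mathcal I(\Pi;c^*)\le m\,\E\log\frac{p_\Pi(c^*)}{p_{\Pi'}(c^*)}.
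\end{equation}
We evaluate $Q$, $G$, $J$ and $\bu_e$ at $c^*$, and define
\[\omega_e=\langle\theta,\bu_e\rangle^2,\qquad(J_\theta)_{ef}=\langle\theta,\bu_e\rangle Q_{ef}\langle\theta,\bu_f\rangle,\qquad M=J_\theta J^{-1}.\]
Since $\|\bu_e\|\le1$, the variable $\omega_e$ is stochastically dominated by $\theta_1^2$, conditionally on $\Pi$ and $t$. The Beta distribution of $\theta_1^2$ gives
\begin{equation}\label{beta}
\E_\theta\frac{1}{1-\omega_e}\le\frac{m-2}{m-3}\le2,\qquad\E_\theta\frac{\omega_e^2}{1-\omega_e}\le\frac{3}{m(m-3)}.
\end{equation}
Let $\omega=\max_e\omega_e$, which is less than $1$ almost surely. We have $0\preceq J_\theta\preceq\omega I$. The Schur product theorem and \eqref{Q} give $J-J_\theta\succeq\lambda_{\min}(Q)(1-\omega)I$. So the eigenvalues $\mu_1,\dots,\mu_s$ of $M$ lie in $[0,1)$ and satisfy
\begin{equation}\label{eig}
\frac1{1-\mu_j}\le\frac{1+2\sum_ec_e^*}{1-\omega}.
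\end{equation}

\emph{Step 1: the size of $M$ is controlled by $\tr J^{-1}$.} Write $M_{ef}=\langle\theta,\bu_e\rangle\langle\theta,\bp_{ef}\rangle$, where $\bp_{ef}=\sum_gQ_{eg}(J^{-1})_{gf}\bu_g$. Then $\E_\theta M_{ef}^2\le3\|\bp_{ef}\|^2/m^2$. Since $Q^2\preceq Q$, the Schur product theorem gives $Q^2\circ G\preceq Q\circ G\preceq J$. Therefore
\[\sum_{e,f}\|\bp_{ef}\|^2=\tr\big(J^{-1}(Q^2\circ G)J^{-1}\big)\le\tr J^{-1},\]
and
\begin{equation}\label{step1}
\E_\theta\sum_j\mu_j^2\le\E_\theta\|M\|_F^2\le\frac{3}{m^2}\tr J^{-1}.
\end{equation}

\emph{Step 2: $\tr J^{-1}$ is small on average.} Although $J$ may be nearly singular, each diagonal entry of $J^{-1}$ is the derivative of a function of logarithmic size. Fix $\Pi$ and all $\zeta_f$ with $f\ne e$, and let $U(\zeta_e)=\log(\rho c_e^*/w_e)$. Inverting \eqref{jac} gives
\[(J^{-1})_{ee}=2\zeta_eU'(\zeta_e).\]
Put $D_\Pi=\max_{\alpha,\beta}\|\Pi(\ba^{(\alpha)}-\ba^{(\beta)})\|$. The columns of $Y(c^*)$ lie in the convex hull of the centroids, so $\Phi_e(c_e^*)\le t_e\le(c_e^*)^2(D_\Pi+\rho)^2$. It follows that
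\begin{equation}\label{range}
\frac{\sqrt{\zeta_e}}{1+D_\Pi/\rho}\le\frac{\rho c_e^*}{w_e}\le2+\sqrt{\zeta_e}.
\end{equation}
Hence $|U|\le2+|\log\zeta_e|+\log(1+D_\Pi/\rho)$. Integrate by parts against the Gamma density. The boundary terms vanish and $U'>0$, so the Cauchy--Schwarz inequality gives
\[\E_{\zeta_e}[\zeta_eU']=\nu\,\E_{\zeta_e}[(\zeta_e-1)U]\le\sqrt\nu\,\big(C+\log(1+D_\Pi/\rho)\big).\]
Since $\E D_\Pi\le KD$, Jensen's inequality yields
\begin{equation}\label{step2}
\E\tr J^{-1}\le Cs\sqrt\nu\,\log(n\Delta).
\end{equation}

\emph{Step 3: the first-order terms in \eqref{loo} cancel.} For fixed $\Pi$ and $\theta$, regard $v_e=\langle\theta,\Pi\bz_e(c^*)\rangle^2=t_e\omega_e$ as a function of $t$. Then $\Psi^{\Pi'}(c^*)=t-v$. The computation behind \eqref{jac} shows that the derivative of $v$ with respect to $c$ is given by \eqref{jac} with $J_\theta$ in place of $J$. So $\partial v/\partial t$ is conjugate to $M$ by a diagonal matrix. In particular, $\partial v_e/\partial t_e=M_{ee}$. With $\psi(x)=-x-\log(1-x)$, we obtain
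\begin{align*}
\log\frac{p_\Pi(c^*)}{p_{\Pi'}(c^*)}
&=-\sum_e\big[(\nu-1)\log(1-\omega_e)+\nu\zeta_e\omega_e\big]-\log\det(I-M)\\
&=(\nu-1)\sum_e\psi(\omega_e)+\sum_j\psi(\mu_j)+\sum_e\big[M_{ee}+(\nu-1-\nu\zeta_e)\omega_e\big].
\end{align*}
The last bracket equals $\varphi_e(t_e)^{-1}\,\partial(v_e\varphi_e(t_e))/\partial t_e$. It is integrable by \eqref{step1} and \eqref{step2}. Since $0\le v_e\le t_e$, the product $v_e\varphi_e(t_e)$ vanishes as $t_e\to0$ and as $t_e\to\infty$. So the bracket has mean zero.

\emph{Step 4: the remaining terms.} Since $\psi(x)\le x^2/(1-x)$, the bound \eqref{beta} gives
\[\E\Big[(\nu-1)\sum_e\psi(\omega_e)\Big]\le C\nu s/m^2.\]
The power series of $\psi$ shows that, for every $\Lambda\ge1$ and $x\in[0,1)$,
\[\psi(x)\le x^2\Big(1+\log\frac1{1-x}\Big)\le(1+\log\Lambda)x^2+\frac1{\Lambda(1-x)}.\]
By \eqref{range}, we have $\E\sum_ec_e^*\le3W/\rho$. With \eqref{beta} and \eqref{eig}, this gives $\E(1-\mu_j)^{-1}\le2s(1+6W/\rho)\le12s\Delta$. Taking $\Lambda=m^2s\Delta$ and using \eqref{step1} and \eqref{step2}, we get
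\[\E\sum_j\psi(\mu_j)\le Cs\sqrt\nu\,\log^2(mn\Delta)/m^2.\]
Substituting both bounds into \eqref{loo} completes the proof.
\end{proof}

The proposition extends the Johnson--Lindenstrauss lemma to vectors that are computed from $c^*$.

\begin{corollary}\label{cor:transfer}
Fix a measurable rule that assigns to each $c$ a list $\mathcal Z(c)$ of at most $n^2$ vectors in $\R^d$. Suppose that
\begin{equation}\label{dim}
m\ge C\epsilon^{-2}\sqrt s\,\log^{3/2}(n\Delta/\epsilon).
\end{equation}
Then, with probability at least $0.9$, we have $\tilde w\approx_{\epsilon/4}w$ and $\|\Pi\bz\|\approx_{\epsilon/4}\|\bz\|$ for all $\bz\in\mathcal Z(c^*)$.
\end{corollary}

\begin{proof}
Let $E$ be the event that the norm condition fails. Under the product of the marginal laws of $\Pi$ and $c^*$, Lemma~\ref{lem:jl} and a union bound show that $E$ has probability $\exp(-\Omega(\epsilon^2m))$. Lemma~\ref{lem:kl}(i) and Proposition~\ref{prop:info} then give
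\[\PP[E]=O\Big(\frac{1+\mathcal I(\Pi;c^*)}{\epsilon^2m}\Big)=O\Big(\frac1{\epsilon^2m}+\frac{s\log n\,\log^2(mn\Delta)}{\epsilon^4m^2}\Big).\]
The right side decreases in $m$, and it is at most $1/20$ under \eqref{dim}. Now add the failure probability in \eqref{close}.
\end{proof}

\subsection{Cluster Recovery Guarantees of the Perturbed Model}

\begin{theorem}\label{thm:sqrt}
Consider an $\epsilon$-stable instance with $s\ge1$ cut edges and gap $\rho$, and let $\Delta=2+(D+W)/\rho$. If $m\ge C\epsilon^{-2}\sqrt s\,\log^{3/2}(n\Delta/\epsilon)$, then the perturbed model perfectly recovers $\V$ with probability at least $0.9$.
\end{theorem}

\begin{proof}
Given $c$, put $\bx_i=\by_\alpha(c)$ for $i\in I_\alpha$, and use the flows $\bz_e(c)$ on the cut edges. Consider the inner flows that satisfy $\|\bz_{ij}\|\le\ee^{-\epsilon}w_{ij}$ and the first equation of \eqref{kkt}. If there are such flows, choose those with the least sum of squares. Let $\mathcal Z(c)$ consist of these flows and all differences $\by_\alpha(c)-\by_\beta(c)$. This rule is semialgebraic, hence measurable. We work on the event of Corollary~\ref{cor:transfer}.

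Define weights in the original space by $w'_e=\Psi^I_e(c^*)^{1/2}$ on cut edges and $w'_e=\ee^{-\epsilon}w_e$ on inner edges. Each $\bz_e(c^*)$ is a multiple of a vector in $\mathcal Z(c^*)$, so $w'_e\approx_{\epsilon/4}\tilde w_e$ on cut edges. By stability, \eqref{CCM} with weights $w'$ recovers $\V$, and its centers are at least $\rho$ apart. Its conductances $c'$ from \eqref{contract} therefore satisfy $c'_e\le w'_e/\rho\le2w_e/\rho$. Thus $\Phi_e(c'_e)=0$ and
\[\Psi^I_e(c')=(w'_e)^2=\Psi^I_e(c^*).\]
Lemma~\ref{lem:diffeo}, applied with the identity matrix, gives $c'=c^*$.

It follows that $\Phi_e(c^*_e)=0$. So $\|\Pi\bz_e(c^*)\|=\tilde w_e$, that is, $\Pi\bz_e(c^*)=\tilde w_e\sgn(\Pi Y(c^*)\bb_e)$. It also follows that the inner flows in the definition of $\mathcal Z(c^*)$ exist. They satisfy $\|\Pi\bz_{ij}\|\le\ee^{-3\epsilon/4}w_{ij}\le\tilde w_{ij}$. Hence the projected points and flows satisfy \eqref{kkt} for the perturbed model. The centers $\Pi\by_\alpha(c^*)$ are distinct, because their preimages are distinct and their differences are preserved within a factor $\ee^{\epsilon/4}$.
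\end{proof}

Without stability, the projected solution still has the geometry of a solution of the original model with nearby weights.

\begin{theorem}\label{thm:general}
Let the data and weights be arbitrary, with $s\ge1$ edges in total, and let $\eta>0$. Suppose that \eqref{dim} holds with $\Delta$ replaced by $\Delta_\eta=2+(\operatorname{diam}A+\sum_ew_e)/\eta$. Let $\hat\bx_i$ solve the perturbed model. With probability at least $0.9$, there are weights $w'\approx_\epsilon w$ for which the solution $\bx'_i$ of \eqref{CCM} with $\gamma=1$ satisfies
\[\ee^{-\epsilon}\|\bx'_i-\bx'_j\|-\eta\le\|\hat\bx_i-\hat\bx_j\|\le\ee^{\epsilon}\|\bx'_i-\bx'_j\|+\eta\qquad\text{for all }i,j.\]
\end{theorem}

\begin{proof}
Take the partition into singletons and $\rho=\eta^2/(200W)$, so that $\Delta\le200\Delta_\eta^2$. Apply Corollary~\ref{cor:transfer} to the differences $\by_i(c)-\by_j(c)$. As before, the weights $w'_e=\Psi_e^I(c^*)^{1/2}$ satisfy $w'\approx_{\epsilon/2}w$.

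In the proof of Lemma~\ref{lem:diffeo}, the derivative $H_e'(r)$ lies in $[0,\sqrt{t_e}]$, and it equals $\sqrt{t_e}$ for $r\ge\rho\sqrt{t_e}/(2w_e)$. So $0\le\sqrt{t_e}\,r-H_e(r)\le2\rho w_e$ whenever $\sqrt{t_e}\le2w_e$. By Lemma~\ref{lem:sc}, the minimizer $\Pi Y(c^*)$ of \eqref{reg} is within $\sqrt{2\rho W}=\eta/10$ of $(\hat\bx_i)$ in Frobenius norm. The same argument, with the identity matrix and $t_e=(w'_e)^2$, shows that $Y(c^*)$ is within $\eta/10$ of $(\bx'_i)$. The triangle inequality completes the proof.
\end{proof}

\subsection{Optimality of the Square Root}

\begin{theorem}\label{thm:sqrtlower}
Let $m$ exceed a large absolute constant, and let $\mathcal D$ be any distribution on $[\ee^{-\epsilon_0},\ee^{\epsilon_0}]$. There is an $\epsilon_0$-stable instance with
\[s\le Cm^2\log m,\qquad n\le m^C,\qquad\log\Delta\le C\log^2m,\]
where $\Delta$ is as in Theorem~\ref{thm:sqrt} and $n$ depends only on $m$, that has the following property. Multiply the weights by independent factors drawn from $\mathcal D$, and apply an independent $m$-dimensional Gaussian projection. Then, with probability at least $0.9$, the model \eqref{RP} recovers $\V$ for no $\gamma>0$.
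\end{theorem}

\begin{proof}
Use the construction of Section~\ref{sec:hard} with a large integer constant $C_2$ and
\[q=C_2m^2,\qquad T=\lceil11\log m\rceil,\qquad\lambda=m^{-8},\qquad\sigma=1,\qquad\kappa=2\sqrt q.\]
Then $\mu^T\le m^{-3}$. The error terms and the exceptional probability in Lemmas~\ref{lem:stable} and~\ref{lem:attack} tend to zero as $m\to\infty$. So the instance is $\epsilon_0$-stable and has the stated size. It suffices to choose $\tau_1$ so that $\langle\bS,\hat\bu\rangle\ge3\sqrt q$ with probability at least $0.95$.

Let $\bar\xi_i=\tau_{i1}/\tau_1$ be the mean of the two factors on the anchor edges of $g_{i1}$. The variables $Z_i=(\xi_{i1}^2+\sigma_{i1}^2)^{1/2}/\bar\xi_i$ lie in $[1.4,1.5]$, and their common law does not depend on $\tau_1$. By the pigeonhole principle, we can choose $\tau_1\in[1.4,1.5]$ with
\[\PP\big[|Z_i-\tau_1|\le1/(2\sqrt m)\big]\ge1/\sqrt m.\]
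By \eqref{chi}, the first case in the definition of $\bv_i$ occurs exactly when
\[\chi_i>\chi_i^*:=\frac{\bar\xi_i^2(\tau_1^2-Z_i^2)}{2\xi_{i1}\sigma_{i1}}.\]
The threshold $\chi_i^*$ is independent of $\Pi$, and $|\chi_i^*|\le1/\sqrt m$ with probability at least $1/\sqrt m$. The function $x\mapsto\E[\chi_i\mathbf 1\{\chi_i>x\}]$ is nonnegative by symmetry, and it is $\Omega(1/\sqrt m)$ for $|x|\le1/\sqrt m$. The second case contributes zero to the mean of $\langle\bv_i,\hat\bu\rangle$, because $\hat\bff_i$ is independent of the test and of $\hat\bu$.

Conditionally on $\hat\bu$, the variables $\xi_i\langle\bv_i,\hat\bu\rangle$ are therefore independent, with mean $\Omega(1/m)$ and variance at most $3/m$. By Chebyshev's inequality, with probability at least $0.95$,
\[\langle\bS,\hat\bu\rangle\ge\frac{q}{Cm}-C\sqrt{q/m},\]
where $C$ does not depend on $C_2$. This is at least $3\sqrt q$ when $C_2$ is large.
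\end{proof}

\begin{remark}
We add three comments on the perturbed model.
\begin{enumerate}
\item For $\epsilon\le\epsilon_0$, clipping the factors $\sqrt{\zeta_e}$ to $[\ee^{-\epsilon_0},\ee^{\epsilon_0}]$ changes some weight with probability at most $1/(20n)$, by \eqref{close}. So Theorem~\ref{thm:sqrtlower} shows that Theorem~\ref{thm:sqrt} is optimal for constant $\epsilon$, up to a power of $\log s$.
\item The instances in the first part of Theorem~\ref{thm:lower}, with $\epsilon=\epsilon_0$, have $s=O(K)$ and $\log(n\Delta)=O(\log K)$. The unperturbed model fails on them at a dimension proportional to $K$. The perturbed model succeeds in dimension $O(\sqrt K\log^{3/2}K)$.
\item On the event in \eqref{close}, the perturbed instance is $(3\epsilon/4)$-stable, so Theorem~\ref{thm:upper} also applies to it. One may use the smaller of the two dimensions. Taking the most frequent partition among $O(\log(1/\delta))$ independent runs raises the success probability to $1-\delta$.
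\end{enumerate}
\end{remark}

\section{Conclusion and Future Works}\label{sec:conc}

For general weights, and already for nearest-neighbor Gaussian weights, preserving a stable convex clustering under a Gaussian projection takes dimension linear in $K$ in the worst case. The optimal order is $\epsilon^{-2}(K+\log n)$ in the range of Corollary~\ref{cor:opt}. After one small random perturbation of the weights, a dimension close to the square root of the number of cut edges suffices, and no independent perturbation of this kind does substantially better.

Several questions remain. Our hard instances use widely separated scales, and their size is a large polynomial in $m$. They do not determine the optimal dimension in terms of $n$ alone, and they leave room for much better guarantees under statistical models, as the experiments of \citet{wang} suggest. We do not know whether the dependence on $\Delta$ in Theorem~\ref{thm:sqrt} can be removed. Finally, our lower bounds do not cover embeddings that are chosen after seeing the data.

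\end{document}
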